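\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Tight Quasi-Polynomial Backlog Bounds for Uncoded Multicast over Arbitrarily Varying Links at Every Fixed Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Back-pressure control keeps the backlog of unicast traffic polynomial in the network size, even when links vary arbitrarily. Its multicast extension uses a queue for every subset of the destinations. In this paper, we determine how much backlog multicast inherently needs. We consider one session with $D$ destinations in a directed $n$-node network, where packets are forwarded and duplicated but not coded. Links vary arbitrarily, except that the arrivals in each frame of $W$ slots are at most a fraction $\rho<1$ of that frame's multicast capacity. For every fixed load $\rho$, however small, we show that the optimal worst-case backlog is $n^{\Theta(\log^2 D)}$. As $\rho$ approaches one, it is $n^{\Theta(\log^2 D/(1-\rho))}$. These bounds hold when $D$ lies between a sufficiently large power of $\log n/(1-\rho)$ and $n/2$, and $1/\min\{\rho,1-\rho\}\le W\le n^{O(1)}$. The upper bound is attained by a deterministic, centralized online policy whose computation is not restricted. The lower bound holds for every schedule, even one that knows the future, on a network that contains a multicast tree in every slot. Hence no constant amount of overprovisioning guarantees polynomial backlog.
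\end{abstract}

\begin{IEEEkeywords}
Multicast, flow control, back-pressure, time-varying networks, adversarial queuing, backlog.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nteractive} media and automation services deliver one stream to many users, often over edge networks whose links come and go with mobility, blockage and competing traffic. Such variations seldom follow a known statistical law. A main attraction of back-pressure (BP) control is that it needs none. If the unicast traffic of each time window fits, with some slack, into the link capacities of that window, then BP control can keep the backlog polynomial in the network size.

Cai, Llorca, Tulino and Molisch \cite{cai} extended BP to multicast flows. Their generalized distributed cloud network control (GDCNC) algorithm queues each packet by the set of destinations it must still reach. With $D$ destinations, this takes about $2^D$ queues per node. They attribute the exponential complexity to the combinatorial nature of multicast routing, and they propose a reduced variant whose loss they leave unbounded.

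Computational hardness, however, does not tell us how many packets must wait. For a controller with unlimited computation, two basic questions remain:
\begin{itemize}
\item \textbf{\emph{achievability:}} can it operate at $99\%$ of capacity, under arbitrary link variations, with a backlog far below $2^D$?
\item \textbf{\emph{converse:}} can it guarantee the polynomial backlog of unicast, if necessary by operating at only $1\%$ of capacity?
\end{itemize}
We show that the answers are yes and no, and that one quantity, $n^{\Theta(\log^2 D)}$, governs both.

\subsection{Related Work}

BP routing was introduced in \cite{te}. Its robustness to adversarial traffic and links has been studied at length \cite{al,akor,abbs,ajs,neely}, and our traffic condition is the multicast form of the window conditions used there. The closest earlier work on our model is the report of Awerbuch, Brinkmann and Scheideler \cite{abs}, on routing and admission control for anycast and multicast in adversarial networks. Exponential backlog is known for particular scheduling rules on fixed routes \cite{aafllk}. Our lower bound instead covers all routes and all schedules.

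For \emph{stationary} networks, throughput-optimal multicast is attained by GDCNC \cite{cai} and by policies that assign a Steiner tree to each arriving packet \cite{umw,ucnc}. Subset-indexed queues were also used for broadcast in \cite{spm}. The guarantees for tree assignment rely on stationarity. Under arbitrary variations, the links of an assigned tree may never return.

For \emph{token dissemination} in always-connected dynamic networks, polynomial lower bounds are known for forwarding algorithms \cite{klo,dutta,augustine}, and network coding can be faster \cite{hk}. There every node is a destination and flooding takes polynomial time, so all gaps are polynomial. To our knowledge, neither a superpolynomial lower bound nor a quasi-polynomial upper bound on multicast backlog at a fixed load has been published.

\subsection{Contributions}

Our contributions are as follows.
\begin{enumerate}
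\item We construct, for every fixed load, a periodic network on which all uncoded schedules have backlog $n^{\Omega(\log^2 D)}$, for $D$ between a polylogarithmic threshold and $n/2$. Near full load, the exponent grows as $1/(1-\rho)$.
\item We design multi-scale bypass control (MSBC), a centralized online policy for one session. Its backlog matches the lower bound up to a constant factor in the exponent, for frames of polynomial length.
\item We show that network coding reduces the backlog on the constructed networks to $O(n/(1-\rho))$, although it does not increase their capacity.
\end{enumerate}

MSBC uses three known ideas. BP with bounded queue heights comes from \cite{al,abs}. Shortcutting a tree along a balanced decomposition is related to height reduction \cite{zel} and top trees \cite{top}. The fact that a bounded sequence is predictable at most time scales underlies selective prediction \cite{drucker,qv}. We prove the versions that we need.

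\textbf{Organization:} Section~\ref{sec:model} introduces the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} presents and analyzes MSBC. Section~\ref{sec:ext} treats vanishing load and coding, and Section~\ref{sec:end} concludes.

\textbf{Notation:} Logarithms are binary unless a base is shown. We write $\F_q$ for the field of prime order $q$, and $\langle x,y\rangle$ for the inner product. Auxiliary symbols are local to Sections~\ref{sec:lower} and~\ref{sec:upper}. The appendices use those of Section~\ref{sec:upper}.

\section{System Model}\label{sec:model}

\subsection{Network Model}

The network has $n$ nodes, and time is slotted. In slot $t$, each directed link $e=(i,j)$ is either on, $C_e(t)=1$, or off, $C_e(t)=0$. A link that is on can carry one packet held by $i$, which $j$ then holds from slot $t+1$. Nodes may keep and duplicate packets without limit, but may not code them.

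\subsection{Arrival Model}

Packets arrive at a source $v_0$ and must reach a set $\mathcal D$ of $D\ge2$ other nodes. A \emph{multicast tree} is a directed tree rooted at $v_0$ that contains $\mathcal D$ and whose leaves lie in $\mathcal D$.

Slots are grouped into consecutive \emph{frames} of $W$ slots. The capacity of frame $f$ is the value of a fractional packing of multicast trees $T$:
\begin{align}
\mu(f)=\max\Big\{\sum_T x_T:\ x\ge0,\ \sum_{T\ni e}x_T\le\sum_{t\in f}C_e(t)\ \text{ for all } e\Big\}.
\end{align}
Thus $\mu(f)/W$ is the uncoded multicast capacity of the frame-averaged network. Note that $\mu(f)\le nW$.

\begin{definition}
An \emph{input} is a sequence of link states and arrivals. It is \emph{$(W,\rho)$-feasible} if at most $\rho\,\mu(f)$ packets arrive in every frame $f$. We call $\rho\in(0,1)$ the \emph{load}, and write $\eps=1-\rho$.
\end{definition}

\subsection{Policy Space}

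A \emph{schedule} is any valid sequence of transmissions. An \emph{online policy} chooses the transmissions of slot $t$ from the input up to that slot. It may be centralized, and it knows $W$ and $\rho$. The \emph{backlog} $U(t)$ is the number of packets that arrived before slot $t$ and are not yet held by all destinations.

\section{Problem Formulation and Main Results}\label{sec:main}

Let $B^\star=B^\star(n,D,W,\rho)$ be the least $B$ such that some online policy keeps $U(t)\le B$, at all times and on all $(W,\rho)$-feasible inputs. The queuing system of \cite{cai} gives the following benchmark.

\begin{proposition}\label{prop:base}
GDCNC with clipped queue lengths (Section~\ref{sec:bp}) attains backlog $O(2^Dn^5W^2/\eps)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that
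\begin{align}\label{eq:range}
W\ge\frac1{\min\{\rho,\eps\}},\qquad \Big(\frac{\log n}{\eps}\Big)^{2000/\rho}\le D\le\frac n2 .
\end{align}
Then there is a periodic $(W,\rho)$-feasible input on which every schedule satisfies
\begin{align}
\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}U(t)\ \ge\ n^{\,c\,\varphi(\rho)\,\eps^{-1}\log^2D},
\qquad \varphi(\rho)=\frac{\rho^3}{\log^2(2/\rho)} .
\end{align}
In every slot of this input, the links that are on contain a multicast tree.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $n$, $D$, $W$ and $\rho$, the deterministic online policy MSBC satisfies
\begin{align}
U(t)\le W^3\,(n/\eps)^{O\left(\eps^{-1}\log D\,\cdot\,\log(D\eps^{-1}\log n)\right)}
\end{align}
at all times, on every $(W,\rho)$-feasible input. If $D\ge\eps^{-1}\log n$, this bound is $W^3n^{O(\eps^{-1}\log^2D)}$.
\end{theorem}

Combining the two theorems gives the optimal backlog.

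\begin{corollary}
Fix $\rho_0>0$. If $\rho\ge\rho_0$, \eqref{eq:range} holds and $W\le n^{O(1)}$, then
\begin{align}
B^\star=n^{\Theta\left(\log^2D/(1-\rho)\right)},
\end{align}
where the constant in the lower bound depends only on $\rho_0$.
\end{corollary}

\section{Lower Bound for All Schedules}\label{sec:lower}

In each slot, our network turns on one long path. The path visits a sequence of positions and then visits them again in reverse order. At each position it uses one of many lanes, the same one on both visits. The destinations are wired so that a packet is served cheaply only if its two lanes also agree. But a packet makes its two visits at different times. We choose the lanes so that agreement is rare unless the packet waits very long, and then nest the construction so that the extra costs add up.

\subsection{Position Labels}

A \emph{labeling} with $P$ positions, period $\Pi$ and lane set $\Gamma$ is a sequence of maps $g_1,\dots,g_P:\{0,\dots,\Pi-1\}\to\Gamma$, extended periodically to all slots. A sequence of slots $(t_1,\dots,t_P)$ is \emph{consistent} if
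\begin{align}
g_{p-1}(t_p)=g_{p-1}(t_{p-1}),\qquad 2\le p\le P .
\end{align}

\begin{lemma}\label{lem:clock}
Let $q$ be prime, $k,\ell\ge1$ and $K=q^\ell$. There is a labeling with lane set $\F_q^k$, period $\Pi_0=K^{k\ell}$ and $P_0=2k\ell qK^3$ positions such that the following holds. If $a_1\ge\dots\ge a_{P_0}$ and $b_1\le\dots\le b_{P_0}$ are consistent sequences in $[0,\Pi_0)$, then at most $3P_0/q$ positions have both $a_p\ne b_p$ and $g_p(a_p)=g_p(b_p)$.
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} Write $t$ in base $K$ with digits $t[1],\dots,t[k\ell]$, least significant first. Identify the digit values with the vectors of $\F_q^\ell$.

Divide the positions into $2k\ell qK$ consecutive \emph{groups}. Divide each group into $K$ consecutive \emph{cells}, indexed by $\xi\in\F_q^\ell$. A cell has $K$ positions, with offsets $u=0,\dots,K-1$. An offset $u\neq0$ has \emph{level} $v\in\{1,\dots,\ell\}$ if $q^{\ell-v}$ is the largest power of $q$ dividing $u$. For a position $p$ of level $v$ in cell $\xi$, let
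\begin{align}
\sigma_p(t)=\big(\langle\xi,\,t[(v-1)k+\beta]\rangle\big)_{\beta=1}^k .
\end{align}
Let $\sigma_p=0$ at offset $0$, and set $g_p=\sigma_1+\dots+\sigma_p$. By consistency, $\Delta_p=g_p(a_p)-g_p(b_p)$ satisfies
\begin{align}\label{eq:step}
\Delta_p-\Delta_{p-1}=\sigma_p(a_p)-\sigma_p(b_p).
\end{align}

\emph{Few groups see a change.} If $a_p\ne b_p$, let $r$ be the most significant digit in which they differ, and call $(r,a_p[r],b_p[r])$ the \emph{state} of $p$. If $a_p=b_p$, the state is empty.

Since $b_p-a_p$ is nondecreasing, the positions with $a_p<b_p$ form a final segment. On it the intervals $[a_p,b_p]$ grow, so $r$ is nondecreasing. While $r$ is fixed, the digits above $r$ are fixed, $a_p[r]$ is nonincreasing and $b_p[r]$ is nondecreasing. Each change of state with fixed $r$ therefore increases the integer $b_p[r]-a_p[r]\in\{1,\dots,K-1\}$. So this segment has at most $k\ell K$ runs of constant state. The same holds where $a_p>b_p$, by symmetry. Hence the state changes inside at most $2k\ell K$ groups, which is a fraction $1/q$ of them.

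\emph{The other groups have few agreements.} Take a group with constant state $(r,x,y)$, and write $r=(v-1)k+\beta$ with $1\le\beta\le k$. A fraction $1/q$ of its cells have $\langle\xi,x-y\rangle=0$. Cut any other cell into stretches of $q^{\ell-v+1}$ positions, and cut each stretch into $q$ equal parts.

Within a part, every position but the first has level above $v$. There $\sigma_p$ depends only on digits above $r$, so by \eqref{eq:step}, $\Delta_p$ is constant on the part. Each of the last $q-1$ parts begins with a position of level $v$. There coordinate $\beta$ of $\Delta_p$ increases by $\langle\xi,x-y\rangle\neq0$. As $q$ is prime, this coordinate vanishes on exactly one of the $q$ parts. Adding the three fractions $1/q$ proves the lemma.
\end{IEEEproof}

\begin{definition}
A \emph{traversal} is a pair of consistent sequences with
\[
0\le a_P<\dots<a_1<b_1<\dots<b_P<\Pi .
\]
Its \emph{left} and \emph{right lanes} at position $p$ are $g_p(a_p)$ and $g_p(b_p)$. A labeling is \emph{$(m,\eta)$-separating} if, for every collection of at most $m$ traversals, there are at least $\eta P$ positions at which no left lane of the collection equals a right lane of the collection.
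\end{definition}

\begin{lemma}\label{lem:sep}
Let $m,L$ be positive integers with $\min\{m,L\}=1$, and let $q\ge8m^2$ in Lemma~\ref{lem:clock}. There is an $(m,\frac1{2L})$-separating labeling with lane set $\F_q^k$, $P=LP_0$ positions and period $\Pi=\Pi_0^L$.
\end{lemma}

\begin{IEEEproof}
If $L=1$, use the labeling of Lemma~\ref{lem:clock}. Pair the sequence $a$ of any traversal with the sequence $b$ of any traversal. Strict monotonicity allows $a_p=b_p$ at most once, so their lanes agree at no more than $3P/q+1\le4P/q$ positions. There are at most $m^2$ pairs, and $4m^2P/q\le P/2$.

If $m=1$, use $L$ consecutive sections of $P_0$ positions. Section $i$ applies the labeling of Lemma~\ref{lem:clock} to the $i$th least significant digit of $t$ in base $\Pi_0$. Given a traversal, let $i_p\in\{1,\dots,L\}$ be the most significant such digit in which $a_p$ and $b_p$ differ. It is nondecreasing in $p$.

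Take the first section $i$ whose last position has $i_p\le i$. Then $i_p=i$ throughout that section. So the $i$th digits of $a_p$ and $b_p$ are distinct there, and they form monotone consistent sequences. By Lemma~\ref{lem:clock}, the lanes differ at $(1-3/q)P_0\ge P/(2L)$ positions or more.
\end{IEEEproof}

\subsection{Constructing the Network}

Fix an $(m,\eta)$-separating labeling. We define networks $\cG_0,\dots,\cG_m$, each with an entry node, an exit node, and an \emph{active path} between them in every slot.

The network $\cG_0$ is a single link, called a \emph{toll link}, which is its active path. The network $\cG_j$ has a new entry, a hub and a new exit. For each position $p$ and lane $x$, it also has two copies $\mathsf L_p(x)$ and $\mathsf R_p(x)$ of $\cG_{j-1}$. With $x_p=g_p(t)$, its active path in slot $t$ is
\begin{align}\label{eq:path}
\text{entry}\to\mathsf L_P(x_P)\to\dots\to\mathsf L_1(x_1)\to\text{hub}\to\mathsf R_1(x_1)\to\dots\to\mathsf R_P(x_P)\to\text{exit}.
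\end{align}
Each arrow is one link, and each copy is passed along its own active path. In slot $t$, exactly those links of $\cG_m$ that lie on its active path are on. The entry of $\cG_m$ is the source, and its exit is a destination. By induction, $\cG_m$ has fewer than $3(2P|\Gamma|)^m$ nodes.

A copy of $\cG_j$ in $\cG_m$ is specified by $m-j$ triples (side, position, lane). Its \emph{address} is this list without the lanes. There are $(2P)^{m-j}$ such addresses, and the active path uses one copy at each. In particular, $(2P)^m$ toll links are on in every slot.

Let $\mathcal S$ be a family of subsets of $\Gamma$ with the following property: for all disjoint nonempty $X,Y\subseteq\Gamma$ of size at most $m$, some $S\in\mathcal S$ contains $Y$ and avoids $X$. For each address $\omega$ of copies of $\cG_j$ with $j\ge1$, each position $p$ and each $S\in\mathcal S$, add a destination $(\omega,p,S)$. In every copy with address $\omega$, connect to this destination the exits of
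\begin{align}\label{eq:wire}
\mathsf L_p(x)\ \text{ for } x\in S,\qquad \mathsf R_p(x)\ \text{ for } x\notin S,
\end{align}
by links that are always on. Destinations have no outgoing links. There are at most $1+|\mathcal S|(2P)^m$ of them.

The active path uses the same lane on both sides, so it has a link to every $(\omega,p,S)$. Hence every slot contains a multicast tree.

\begin{lemma}\label{lem:cost}
A packet that arrives and reaches all destinations within one period $[i\Pi,(i+1)\Pi)$ uses at least $(1+m\eta/4)(2P)^m$ toll links.
\end{lemma}

\begin{IEEEproof}
Shift time so that $i=0$. Call a copy \emph{crossed} if its exit has received the packet by the time the delivery is complete.

Take a crossed copy of $\cG_j$ with $j\ge1$, and trace first receptions back from its exit to its entry. This path crosses one left and one right subcopy at each position. Call these $2P$ subcopies \emph{primary}. Let $a_p$ be the slot in which the path leaves its left subcopy at position $p$, and $b_p$ the slot in which it enters its right one. By \eqref{eq:path}, a link between positions $p$ and $p-1$ is on in slot $t$ only if its two lanes are $g_p(t)$ and $g_{p-1}(t)$. Hence $(a,b)$ is a traversal, and its lanes are those of the primary subcopies. It follows also, by induction from $\cG_m$, that every address has a crossed copy.

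Suppose that address $\omega$ has $m'$ crossed copies. They have $2Pm'$ distinct primary subcopies. If $m'\le m$, there are at least $\eta P$ positions $p$ at which their left lanes $X$ and right lanes $Y$ are disjoint. For such $p$, choose $S\in\mathcal S$ containing $Y$ and avoiding $X$. By \eqref{eq:wire}, no primary subcopy has a link to $(\omega,p,S)$. So a further subcopy at position $p$ is crossed.

Let $\nu_j$ be the average number of crossed copies of $\cG_j$ per address, so $\nu_m=1$. At most a fraction $\nu_j/(m+1)$ of the addresses have $m'>m$. Therefore
\begin{align}
\nu_{j-1}\ge\nu_j+\frac\eta2\Big(1-\frac{\nu_j}{m+1}\Big).
\end{align}
The right side increases with $\nu_j$, and it is at least $\nu_j+\eta/4$ when $\nu_j\le(m+1)/2$. Since $1+(m-j)\eta/4\le(m+1)/2$ for $j\ge1$, induction gives $\nu_0\ge1+m\eta/4$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}

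\subsubsection{Parameters}
If $\eps\le1/27$, let $m=1$ and $L=\lfloor1/(27\eps)\rfloor$. Otherwise let $m=\lceil32/\rho\rceil$ and $L=1$. Choose a prime $q\in[8m^2,16m^2]$, and set
\begin{align}
k=\Big\lfloor\frac{\log n}{4m\log q}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\log D}{24m\log q}\Big\rfloor .
\end{align}
By \eqref{eq:range}, $\log n\ge\log D\ge2000/\rho$. Using \eqref{eq:range} again, $\log D\ge(2000/\rho)\log(2000/\rho)\ge24m\log q$. So $\ell\ge1$ and $k\ge6$. Build the network from the labeling of Lemma~\ref{lem:sep}.

\subsubsection{Network Size}
We have $|\Gamma|^m\le n^{1/4}$, so there are at most $\sqrt n$ pairs $(X,Y)$. A uniformly random subset of $\Gamma$ serves a given pair with probability at least $4^{-m}$. By the union bound, we can take $|\mathcal S|\le4^m\log n\le q^{\ell m}\log n$. Also, $2P=4Lk\ell q^{3\ell+1}\le Lkq^{5\ell}$ and $L^m=L\le1/\eps$. Thus
\[
|\mathcal S|(2P)^m\le L(\log n)^{m+1}q^{6\ell m}\le D^{1/4}\cdot D^{1/4}.
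\]
There are at most $1+\sqrt D\le D$ destinations, and at most $3n^{3/4}\le n/2$ other nodes. We reach the exact sizes by adding destinations with permanent links from the source, and isolated nodes.

\subsubsection{Backlog}
Let $\lambda=\lfloor\rho W\rfloor/W$, and let $\lfloor\lambda(t+1)\rfloor-\lfloor\lambda t\rfloor$ packets arrive in slot $t$. Every frame has $\mu(f)\ge W$, so the input is feasible. By \eqref{eq:range}, $\lambda\ge\max\{1-2\eps,\rho/2\}$.

In the first $\tau\le\Pi$ slots of any period, at least $\lambda\tau-1$ packets arrive. By Lemma~\ref{lem:cost}, at most $\tau/(1+\frac m{8L})$ of them are delivered in these slots. We claim that
\begin{align}
\lambda-\frac1{1+m/(8L)}\ge\frac1{27Lm}.
\end{align}
If $\eps\le1/27$, the left side is at least $\frac1{9L}-\frac2{27L}$. Otherwise it is at least $\rho/2-8/m\ge8/m$.

Hence the average backlog over each period is at least $\Pi/(54Lm)-1$. This is at least $\sqrt\Pi$, because $\sqrt\Pi\ge q^{3L}\ge108Lm$. Finally,
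\[
\log\Pi=Lk\ell^2\log q=\Omega\Big(\frac{L\log n\,\log^2D}{m^3\log^2q}\Big)=\Omega\big(\varphi(\rho)\,\eps^{-1}\log n\,\log^2D\big),
\]
which proves the theorem. \hfill\IEEEQED

\section{Multi-Scale Bypass Control Algorithm}\label{sec:upper}

MSBC routes packets along trees that were available in the recent past, using the capacity of later trees. This fails on a part of the tree whose supply has dropped in the meantime. Such drops can be frequent at any one time scale, but a typical part sees them at only $O(\log(n/\eps))$ scales. MSBC therefore sends the packets assigned to one tree at many different time scales. When a part fails, the packet bypasses it by unicast, and the part is served later at a slower scale. Throughout, $\delta=\eps/6$.

\subsection{Back-Pressure Layer}\label{sec:bp}

We first describe GDCNC \cite{cai} with queue lengths clipped at an integer $Y$. We allow several sessions. For each session, node $i$ keeps a queue for every nonempty set $q$ of the session's destinations with $i\notin q$. The queue has length $Q_i^{(q)}$ and \emph{height} $H_i^{(q)}=\min\{Q_i^{(q)},Y\}$, and we put $H_i^{(\emptyset)}=0$. Arrivals join the \emph{source queue}, which is the queue of the full destination set at the session's source.

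When link $(i,j)$ is on, it selects the session and the sets $\emptyset\ne s\subseteq q$ that maximize the weight
\begin{align}\label{eq:weight}
H_i^{(q)}-H_i^{(q\setminus s)}-H_j^{(s\setminus\{j\})}.
\end{align}
If this weight exceeds $3n$, one packet leaves queue $q$ at $i$. One copy is sent to queue $s\setminus\{j\}$ at $j$, and another joins queue $q\setminus s$ at $i$. A copy with the empty set joins no queue.

MSBC uses this rule only for unicast sessions, one per ordered pair of nodes. It provides the following service.

\begin{lemma}\label{lem:tick}
For each integer $\kappa\ge1$, there are an integer $N\le W^3(n\kappa/\eps)^{O(1)}$ and an online procedure that divides any $(W,\rho)$-feasible input into consecutive \emph{ticks}, the last of which may never end, with these properties.
\begin{itemize}
\item[a)] During each completed tick, it announces exactly $N$ multicast trees.
\item[b)] At most $(1-4\delta)\kappa N$ packets arrive in any tick.
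\item[c)] When a tree is announced, the controller may make \emph{dispatches}. A dispatch consists of a directed path of the tree, from $u$ to $w$ say, and a packet held by $u$. Each link may lie on at most $\kappa$ of the dispatches made for that tree. For all but $\delta N$ dispatches of a completed tick, $w$ holds the packet at the end of the tick. The other dispatches are called \emph{lost}.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The announced trees form a packing of the link capacities just observed. So the dispatches are a feasible unicast input, which BP delivers with few losses. See Appendix~\ref{app:tick}.
\end{IEEEproof}

\subsection{Tree Decomposition}

The \emph{skeleton} of a multicast tree keeps the source, the destinations and the branching nodes, and replaces the paths between them by edges. It has fewer than $2D$ edges. A \emph{piece} is a subtree of the skeleton with at least one edge, together with its root, called the \emph{entry}, and one of its nodes, called the \emph{exit}. The exit may equal the entry.

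\begin{lemma}\label{lem:plan}
Every skeleton has a rooted hierarchy of pieces, of height at most $h=3\lceil\log D\rceil+4$, with these properties.
\begin{itemize}
\item[a)] The top piece is the whole skeleton, with entry and exit $v_0$.
\item[b)] A leaf piece is one edge, from its entry to its exit.
\item[c)] An internal piece has at most three ordered children, which partition its edges. The first child has the same entry as the parent. Each later child's entry is the previous child's exit. The parent's exit is either its own entry or the last child's exit.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:plan}.
\end{IEEEproof}

The hierarchy has at most $J=2D(h+1)$ pieces. Number them from $1$ in post-order. The \emph{type} of a piece consists of its number, its entry, its exit, and whether it is a leaf. There are at most $2Jn^2$ types.

\subsection{Proposed Algorithm}

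Let $\gamma=201/200$, and set
\begin{gather}
M=\lceil\log_\gamma(2Jn^2/\delta)\rceil,\qquad R=\lceil10Mh/\delta\rceil,\qquad S=R+3Mh,\\
\kappa=S+2+h(3M+2),\qquad K=\lceil SJ/\delta\rceil .
\end{gather}
Then $\kappa\le R+10Mh$, so $R\ge(1-\delta)\kappa$. MSBC runs the procedure of Lemma~\ref{lem:tick} with this $\kappa$. Nodes keep every packet they receive.

\subsubsection{Jobs}
An \emph{epoch} consists of $K^S$ ticks, so it has $E=NK^S$ announced trees. Each tree is assigned $R$ packets of its own from those undelivered at the start of the epoch, with dummy packets if too few remain. A tree with its packets is a \emph{job}. Packets still undelivered at the end of the epoch are available for assignment in the next one.

\subsubsection{Time Scales}
For $1\le r\le S+1$, divide the epoch into consecutive \emph{$r$-blocks} of $K^{r-1}$ ticks. If $I$ is an $r$-block, $I+j$ denotes the $j$th $r$-block after it. A job belongs to the blocks in which it is announced. It is \emph{regular} if, for every $r\le S$, its $r$-block is not among the last $J$ in its $(r+1)$-block.

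A regular job runs $S$ \emph{stages}, and other jobs run none. If $I$ is the job's $r$-block, then in stage $r$ its piece number $j$ \emph{owns} the block $I+j$. Stage $r$ thus lies inside the job's $(r+1)$-block, and ends before stage $r+1$ begins.

\subsubsection{Requests and Dispatches}
At the start of a block that it owns, a piece may file one \emph{request} to move a packet from its entry to its exit. The request has the type of the piece, its \emph{scale} is the stage number, and it expires at the end of the block. Over all stages, a piece of type $\theta$ may file at most $b_\theta$ requests. This quota is $S$ for a leaf and $3M$ for an internal piece.

When any job is announced, regular or not, each of its pieces whose entry and exit differ serves pending requests of its own type $\theta$. It dispatches $b_\theta+2$ of them, or all if there are fewer, \emph{lowest scale first}, along its path from entry to exit. A link lies in one leaf piece and at most $h$ internal pieces. So it carries at most $\kappa$ dispatches, as Lemma~\ref{lem:tick} requires.

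\subsubsection{Stage Rule}
In each stage, a piece is \emph{offered} at most one packet, which its entry holds. The piece \emph{accepts} if its exit holds that packet at the end of the block it owns. Otherwise it \emph{rejects}. In stage $r\le R$, the top piece is offered the job's $r$th packet. In later stages it is offered nothing.

A leaf files a request for any packet it is offered. An internal piece keeps a \emph{retry list}, initially empty, and acts as follows in every stage.
\begin{enumerate}
\item[(i)] It selects the offered packet. If none is offered, it selects a packet from its list. If the list is also empty, it offers and requests nothing.
\item[(ii)] It offers the selected packet to its children in order, stopping at the first rejection.
\item[(iii)] If all children accept, it deletes the packet from its list, if present.
\item[(iv)] Otherwise it puts or keeps the packet in its list. It also files a request for the packet (a \emph{bypass}), provided that the packet was offered to it in this stage, its exit differs from its entry, and its quota is not exhausted.
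\end{enumerate}
Because of the post-order numbering, each decision uses only outcomes that are already known.

\subsection{Performance Analysis}

Fix a completed epoch. Let $\#_\theta(I)$ be the number of jobs in block $I$ that have a piece of type $\theta$. A job has at most one such piece.

\begin{definition}
Consider piece number $j$ of a job. Let $\theta$ be its type, and $I$ the job's $r$-block, where $r\le S$. Scale $r$ is \emph{bad} for the piece if $I+j$ lies in the same $(r+1)$-block as $I$ and $\#_\theta(I+j)<\#_\theta(I)/2$.
\end{definition}

\begin{lemma}\label{lem:bad}
At most $\delta E$ jobs have a piece with more than $M$ bad scales.
\end{lemma}
\begin{IEEEproof}
The density of a type in the nested blocks around a random tick is a martingale. Its square root remains a supermartingale when multiplied by $\gamma$ at each bad scale. See Appendix~\ref{app:bad}.
\end{IEEEproof}

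\begin{lemma}\label{lem:serve}
A request filed at a scale that is not bad for its piece is dispatched.
\end{lemma}
\begin{IEEEproof}
Let the request have type $\theta$ and scale $r$, and let it be filed in $I'=I+j$. Suppose that it stays pending throughout $I'$. Then $(b_\theta+2)\#_\theta(I')$ other requests of type $\theta$ and scale at most $r$ are dispatched during $I'$.

Stages below $r$ lie inside the $r$-block of their job. So the requests of scale below $r$ come from jobs in $I'$, and they number at most $b_\theta\#_\theta(I')$. The requests of scale $r$ come from jobs in $I$, since the type determines $j$. Apart from the given one, they number at most $\#_\theta(I)-1<2\#_\theta(I')$. The total is less than $(b_\theta+2)\#_\theta(I')$, a contradiction.
\end{IEEEproof}

Call a job \emph{successful} if it is regular, none of its pieces has more than $M$ bad scales, and none of its requests is dispatched and lost.

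\begin{lemma}\label{lem:deliver}
A successful job delivers its $R$ packets to all destinations within the epoch.
\end{lemma}
\begin{IEEEproof}
First, \emph{a piece rejects only at its bad scales}. For a leaf, this follows from Lemma~\ref{lem:serve}. Take an internal piece, and assume the claim for its children. Then some child rejects in at most $3M$ stages, so the quota never blocks a request. The piece accepts if its exit is its entry, or if all children accept. In the remaining case it files a request, and Lemma~\ref{lem:serve} applies.

Second, let $r_d=R+3Md$. We show that \emph{a piece at depth $d$ gets no offer after stage $r_d$, and, if it is internal, its list is empty after stage $r_{d+1}\le S$}. The first part holds for the top piece. Assume it for an internal piece at depth $d$. Let $x$ be the number of stages up to $r_d$ in which one of its children rejects. Its list then has at most $x$ packets, and it receives no more. Among the next $3M$ stages, at most $3M-x$ have a rejection. Each of the others deletes a packet, unless the list is already empty. So the list is empty after stage $r_{d+1}$, and the children get no later offer. This completes the induction.

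Thus every packet offered to an internal piece is at some stage offered to, and accepted by, all its children. Descending the hierarchy, every leaf accepts all $R$ packets. Every destination is the exit of a leaf.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
At most $(SJ/K)E\le\delta E$ jobs are irregular. Lemma~\ref{lem:bad} excludes at most $\delta E$ more, and so do the lost dispatches. Hence a completed epoch that begins with backlog at least $RE$ delivers at least
\[
(1-3\delta)RE\ge(1-4\delta)\kappa E
\]
packets. By Lemma~\ref{lem:tick}, no more than $(1-4\delta)\kappa E$ packets arrive in any epoch. So the backlog is at most $2\kappa E$ at the start of every epoch, and at most $3\kappa E=3\kappa NK^S$ at all times.

Now $h=O(\log D)$ and $M=O(\log(n/\eps))$. Therefore $S,\kappa=O(\eps^{-1}\log D\,\log(n/\eps))$ and $\log K=O(\log(D\eps^{-1}\log n))$, which gives the first bound. If $D\ge\eps^{-1}\log n$, then $\log(n/\eps)=O(\log n)$ and $\log K=O(\log D)$, which gives the second.
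\end{IEEEproof}

\begin{remark}
Unlike GDCNC, MSBC uses global knowledge of past link states and of pending requests. It also computes fractional Steiner tree packings, which is NP-hard in general. Theorem~\ref{thm:upper} bounds backlog, not running time or control traffic.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Vanishing Load}

Theorem~\ref{thm:lower} also applies when the load tends to zero. Take $D=\lfloor n/2\rfloor$, $W=n$ and $\rho=(\log n)^{-\alpha}$, with $0<\alpha<2/3$ fixed. Then \eqref{eq:range} holds for large $n$, and $\varphi(\rho)\log^2D\to\infty$. Thus overprovisioning by a factor $(\log n)^{\alpha}$ still does not guarantee polynomial backlog.

\subsection{Network Coding}

The networks of Section~\ref{sec:lower} have capacity one packet per slot, with or without coding. Indeed, the exit of $\cG_m$ has one incoming link on per slot, and Theorem~\ref{thm:upper} achieves every smaller rate. Yet coding removes the large backlog.

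\begin{proposition}
On the input of Theorem~\ref{thm:lower}, linear coding over a sufficiently large field, designed for the known link pattern, attains backlog $O(n/\eps)$.
\end{proposition}
\begin{IEEEproof}
Form the time-expanded graph of $\tau$ consecutive slots, with storage arcs of capacity $\tau$. Consider a cut of capacity below $\tau$ between the source at the start and a destination at the end. It cuts no storage arc, so its source side is an increasing sequence of node sets. This sequence changes in at most $n$ slots. In every other slot, that slot's multicast tree crosses the cut. So every cut has capacity at least $\tau-n$.

In an acyclic network where each destination has minimum cut at least $k$, a linear code over a large enough field delivers $k$ symbols to all destinations \cite{acly,lyc}. Take $\tau=\lceil(n+1)/\eps\rceil$. At most $\rho\tau+1\le\tau-n$ packets arrive in $\tau$ slots, and they can be delivered in the next $\tau$ slots.
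\end{IEEEproof}

\section{Conclusions}\label{sec:end}

We studied uncoded multicast over arbitrarily varying links. In the range \eqref{eq:range}, for polynomial frames and loads bounded away from zero, we determined the optimal backlog up to a constant factor in the exponent. At a fixed load, exponential backlog can be avoided, but the polynomial backlog of unicast cannot be recovered, even with full knowledge of the future. It remains open whether a decentralized policy attains the same bound, whether the upper bound extends to many sessions, and how small the load must be for polynomial backlog.

\appendices

\section{Drift Bound and Proof of Proposition~\ref{prop:base}}\label{app:drift}

Consider the rule of Section~\ref{sec:bp}. In one slot, transmissions remove fewer than $n$ packets from a queue and add fewer than $2n$. A sending queue has height above $3n$, so it has enough packets. A receiving queue has length below $Y-3n$. Hence only source queues can exceed $Y$.

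Let $\psi(x)=\int_0^x\min\{z,Y\}\,dz$, and let $\Phi$ be the sum of $\psi$ over all queue lengths. Since $\psi'$ is $1$-Lipschitz, a change $\Delta Q$ from a state with heights $H$ gives
\begin{align}\label{eq:smooth}
\Delta\Phi\le\langle H,\Delta Q\rangle+\|\Delta Q\|_2^2/2 .
\end{align}
In a slot with no arrivals and $z$ transmissions, this is at most $-3nz+\frac12\cdot2n\cdot3z=0$.

\begin{lemma}\label{lem:drift}
Consider an interval in which each link $e$ is available $c_e\le Z$ times, where $Z\ge1$, and session $\sigma$ has $A_\sigma$ arrivals. Let $\zeta\ge0$. Suppose that trees of total weight $(1+\zeta)A_\sigma$, for all sessions $\sigma$, can be packed together into the capacities $c_e$. Let $G=4n^2Z$, and let $H_\sigma$ be the initial height of the source queue of $\sigma$. Then
\[
\Delta\Phi\le G^2-\zeta\sum_\sigma A_\sigma H_\sigma .
\]
\end{lemma}
\begin{IEEEproof}
There are at most $n^2Z$ transmissions and at most $n^2Z$ arrivals. So the queue vector stays within $\ell_1$-distance $G$ of its initial value, and every weight stays within $G$ of its initial value.

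Let $w_e$ be the maximum of $0$ and the initial weights \eqref{eq:weight} on link $e$. Each transmission on $e$ has initial weight at least $w_e-2G$. If $e$ is available but idle, then $w_e\le3n+G\le2G$. By \eqref{eq:smooth},
\begin{align}\label{eq:drift}
\Delta\Phi\le\sum_\sigma A_\sigma H_\sigma-\sum_ec_e(w_e-2G)+\frac{G^2}2\le\sum_\sigma A_\sigma H_\sigma-\sum_ec_ew_e+G^2 .
\end{align}
Take a tree $T$ of session $\sigma$. For a node $i$ of $T$, let $q_i$ be the set of destinations strictly below it. At $i$, split off from $q_i$ the destinations in the subtree of each child $j$ in turn. The weights of these choices sum to $H_i^{(q_i)}-\sum_jH_j^{(q_j)}$. Summing over $i$ gives $\sum_{e\in T}w_e\ge H_\sigma$. The packing then yields $\sum_ec_ew_e\ge(1+\zeta)\sum_\sigma A_\sigma H_\sigma$, which we substitute in \eqref{eq:drift}.
\end{IEEEproof}

To prove Proposition~\ref{prop:base}, apply the lemma to each frame, with one session, $Z=W$, $\zeta=\eps$ and $Y=\lceil G^2/\eps\rceil$. There are at most $n2^D$ queues.

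If the source queue is at most $Y$ at the start of a frame, then $\Phi\le n2^DY^2/2+G^2$ at its end. Otherwise $\Phi$ does not increase in the frame, whether or not a packet arrives. So this bound on $\Phi$ holds at every frame boundary. Since $\psi(x)\ge Yx-Y^2/2$, the queues then hold at most $n2^DY+1$ packets. Every undelivered packet has a copy in some queue, and at most $nW$ packets arrive within a frame. Hence $U(t)=O(2^Dn^5W^2/\eps)$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:tick}}\label{app:tick}

Set
\[
N_0=\lceil n^2W/\delta\rceil,\quad Z=(N_0+n^2)\kappa,\quad G=4n^2Z,\quad Y=\lceil2G^2/\delta\rceil,\quad N_1=\lceil2n^3Y/\delta\rceil .
\]
Group frames into \emph{rounds}. A round ends as soon as the capacities $\mu(f)$ of its frames sum to at least $Z$. A tick consists of $N_1$ rounds, and $N=N_0N_1$. A round has at most $\rho(Z+nW)\le\rho(1+2\delta)\kappa N_0\le(1-4\delta)\kappa N_0$ arrivals, which gives b).

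In each round, use each link only in the first $Z$ slots in which it is on. Adding the frame packings and scaling down gives a packing of total weight exactly $Z$. Its loads are at most $Z$, so it fits these truncated capacities. A vertex $x$ of the polytope of such packings has at most $n^2$ nonzero entries. Hence $\sum_T\lfloor x_T/\kappa\rfloor\ge N_0$. At the end of the round, announce $N_0$ trees, using each $T$ at most $\lfloor x_T/\kappa\rfloor$ times. This gives a).

Run the rule of Section~\ref{sec:bp} with one unicast session per ordered pair of nodes, starting each tick with empty queues. There are at most $n^3$ queues. A dispatch from $u$ to $w$ is an arrival to session $(u,w)$ at the end of the round. The dispatch paths fit the truncated capacities of that round. So Lemma~\ref{lem:drift}, with $\zeta=0$, shows that $\Phi$ grows by at most $G^2$ per round.

After each round, discard the packets in excess of $Y$ from every queue. Each discard lowers $\Phi$ by $Y$, so a tick has at most $N_1G^2/Y$ discards. At most $n^3Y$ packets remain queued at its end, and all others have been delivered. The number of lost dispatches is at most $N_1G^2/Y+n^3Y\le\delta N_1\le\delta N$, which gives c). \hfill\IEEEQED

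\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

Take a piece with $k$ edges, and consider its path from entry to exit. A \emph{branch} is an edge that leaves this path at a node $x$, together with everything below that edge in the piece. It is a piece with entry and exit $x$. List the branches and the path edges in order along the path, placing the branches at $x$ before the path edge that leaves $x$. Call these the \emph{items}. Any consecutive run of items forms a piece, with the entry of its first item and the exit of its last.

If the only item is a path edge, the piece is a leaf. If there are two or more items, choose one such that the items before it have at most $k/2$ edges in total, and likewise the items after it. The children are the run before it, the chosen item, and the run after it, with empty runs omitted.

If the only item is a branch, give the piece one child, with the same edges and the same entry. Find the child's exit by descending from the entry to a leaf node, always along an edge with the most edges below it. Every branch of this child has at most $k/2$ edges. So the child is a leaf, or each of its own children is a leaf or has at most $k/2$ edges.

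Thus, within three levels, every descendant is a leaf or has at most $k/2$ edges. A piece with one edge has height at most one. The total height is at most $3\log(2D)+1\le h$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}

Fix a type $\theta$ with piece number $j$. Let $y(I)\in[0,1]$ be $\#_\theta(I)$ divided by the number of jobs in $I$. Call an $r$-block $I$ bad if $I+j$ lies in the same $(r+1)$-block and $y(I+j)<y(I)/2$.

Take an $(r+1)$-block $I^+$ with $y(I^+)>0$ and with $r$-blocks $I^0,\dots,I^{K-1}$. Put $z_i=\sqrt{y(I^i)/y(I^+)}$ and $V=\sum_i(1-z_i)^2$. Since $\sum_iz_i^2=K$, we have $\sum_iz_i=K-V/2$. If $I^i$ is bad, then
\begin{align}\label{eq:hell}
(1-z_i)^2+(1-z_{i+j})^2\ge z_i/50 .
\end{align}
Indeed, for $z_i\le1/2$ the first term is at least $1/4$. For $z_i>1/2$, the left side is at least $(z_i-z_{i+j})^2/2\ge(1-2^{-1/2})^2z_i^2/2\ge z_i/50$.

Summing \eqref{eq:hell} over the bad blocks counts each index at most twice, so $\sum_{i\text{ bad}}z_i\le100V$. Since $\gamma-1=1/200$,
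\begin{align}\label{eq:super}
\sum_{i\text{ not bad}}z_i+\gamma\sum_{i\text{ bad}}z_i\le K .
\end{align}

Choose a uniformly random tick of the epoch. Let $I_r$ be its $r$-block, and let $\beta_r$ count the bad blocks among $I_r,\dots,I_S$, with $\beta_{S+1}=0$. Put $X_r=\gamma^{\beta_r}\sqrt{y(I_r)}$. Then \eqref{eq:super} gives $\mathbb E\{X_r\mid I_{r+1}\}\le X_{r+1}$, and this also holds trivially when $y(I_{r+1})=0$. Hence $\mathbb E\{X_1\}\le1$.

The fraction of jobs that have a piece of type $\theta$ with more than $M$ bad scales is the expectation of $y(I_1)$ on the event $\beta_1>M$. As $y\le\sqrt y$, it is at most $\gamma^{-M}\mathbb E\{X_1\}\le\gamma^{-M}$. Summing over at most $2Jn^2$ types gives a fraction of at most $\delta$. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{cai} Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Decentralized control of distributed cloud networks with generalized network flows,'' arXiv:2204.09030, 2022.
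\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, 1992.
\bibitem{al} B. Awerbuch and T. Leighton, ``Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{akor} W. Aiello, E. Kushilevitz, R. Ostrovsky, and A. Ros\'en, ``Adaptive packet routing for bursty adversarial traffic,'' \emph{J. Comput. Syst. Sci.}, vol. 60, no. 3, 2000.
\bibitem{abbs} B. Awerbuch, P. Berenbrink, A. Brinkmann, and C. Scheideler, ``Simple routing strategies for adversarial systems,'' in \emph{Proc. IEEE FOCS}, 2001.
\bibitem{ajs} M. Andrews, K. Jung, and A. Stolyar, ``Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads,'' in \emph{Proc. ACM STOC}, 2007.
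\bibitem{neely} M. J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{abs} B. Awerbuch, A. Brinkmann, and C. Scheideler, ``Anycasting and multicasting in adversarial systems: Routing and admission control,'' Tech. Rep., Johns Hopkins Univ., Mar. 2002.
\bibitem{aafllk} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu, and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol. 48, no. 1, 2001.
\bibitem{umw} A. Sinha and E. Modiano, ``Optimal control for generalized network-flow problems,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 1, 2018.
\bibitem{ucnc} J. Zhang, A. Sinha, J. Llorca, A. M. Tulino, and E. Modiano, ``Optimal control of distributed computing networks with mixed-cast traffic flows,'' \emph{IEEE/ACM Trans. Netw.}, vol. 29, no. 4, 2021.
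\bibitem{spm} A. Sinha, G. Paschos, and E. Modiano, ``Throughput-optimal multi-hop broadcast algorithms,'' arXiv:1604.00446, 2016.
\bibitem{klo} F. Kuhn, N. Lynch, and R. Oshman, ``Distributed computation in dynamic networks,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{dutta} C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, ``Global information sharing under network dynamics,'' arXiv:1409.7771, 2014.
\bibitem{augustine} J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman, ``Information spreading in dynamic networks under oblivious adversaries,'' arXiv:1607.05645, 2016.
\bibitem{hk} B. Haeupler and D. Karger, ``Faster information dissemination in dynamic networks via network coding,'' in \emph{Proc. ACM PODC}, 2011.
\bibitem{zel} A. Zelikovsky, ``A series of approximation algorithms for the acyclic directed Steiner tree problem,'' \emph{Algorithmica}, vol. 18, 1997.
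\bibitem{top} S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup, ``Maintaining information in fully dynamic trees with top trees,'' \emph{ACM Trans. Algorithms}, vol. 1, no. 2, 2005.
\bibitem{drucker} A. Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol. 5, no. 3, 2013.
\bibitem{qv} M. Qiao and G. Valiant, ``A theory of selective prediction,'' in \emph{Proc. COLT}, 2019.
\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.
\bibitem{lyc} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 2, 2003.
\end{thebibliography}

\end{document}
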